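# A REDUCTION THEOREM FOR CONVEX PROGRAMS WITH LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a differentiable convex function with bounded level sets be accessible only through a routine that minimizes it exactly under linear equations. We show that the function can be minimized exactly under $m$ linear inequalities with $\mathrm{poly}(m)\log\log\Gamma$ calls, where $\Gamma$ is the ratio of the largest to the smallest nonzero optimal slack. Over a polytope, relative error $\varepsilon$ takes $\mathrm{poly}(m)\log\log(1/\varepsilon)$ calls. For a smooth, strongly convex function with known curvature bounds of ratio $\kappa$, an expected $\mathrm{poly}(m)\log\log\kappa$ calls give the exact solution, whatever the constraint data. Only calls are counted; the computation between them may be exponential. An example shows that the doubly exponential rate can fail with one curved constraint.

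## TABLE OF CONTENTS

1. Introduction
2. Notation
3. Convex Bodies and Finite Sets
4. A Class of Convex Programs and Its Dual
5. Cuts from Equality-Constrained Programs
6. A Reduction Theorem for Convex Programs
7. Remarks
8. Example

Bibliography

## 1. Introduction.

Dorn [1] obtained a dual for linearly constrained convex programs, assuming for his converse that the equation $\nabla f(x)=y$ can be solved. He tabulated four types of constraints. In the last type there are only linear equations, and the optimality conditions contain no inequalities. He also observed that a linear program recovers the dual solution once the primal solution is known. We ask how many programs of the last type are needed to find the primal solution when $m$ inequalities are present.

Methods of this kind go back at least to Theil and van de Panne [2]. For a general objective, the bounds known to us are of two sorts.

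- **Combinatorial methods** are exact but superpolynomial. For strictly convex objectives they take $\exp O(\sqrt m)$ expected steps, or $O(1.61^m)$ deterministic steps [3, 4, 5].
- **Cutting-plane methods** take a number of steps polynomial in $m$ and linear in $\log(1/\varepsilon)$. With values and gradients alone, this dependence on $\varepsilon$ cannot be improved [6].

Strongly polynomial algorithms, such as those of [7, 8] and the one announced in [9], concern explicitly given objectives with special structure.

We show that $\log(1/\varepsilon)$ can be replaced by $\log\log(1/\varepsilon)$ at a cost polynomial in $m$. This holds over every polytope and for every differentiable convex objective with bounded level sets. No curvature bound, constraint qualification or strict complementarity is assumed. The method also terminates exactly. Its number of calls is polynomial in $m$ and in the number of digits needed to write the *exponents* of the optimal slacks. We count calls only, as is usual for the center of gravity method.

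The proof searches among orders of magnitude of the slacks. It adapts the counting argument of Chen, Li and Yannakakis [10] for contractions in the maximum norm, and Lemma 1 is a variant of their balanced point. Lemma 3 plays the part of Chubanov's basic procedure [11]. Its separation of thin from wide directions, and its use of the volume of a parallel body, come from contextual search [12, 13]. The random choice in the last part of the theorem is in the spirit of [3, 14]. The step that joins these ideas is that the thin directions can be left to the equality-constrained program, however steep the objective is along them.

## 2. Notation.

Vectors are columns, a prime marks transposition, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors hold in every component. For $J\subseteq\{1,\dots,m\}$, the space $\mathbb R^J$ consists of the vectors of $\mathbb R^m$ that vanish outside $J$.

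Logarithms are to base 2, and
$$\Lambda(t)=\log(2+\log t),\qquad t\ge1 .$$
For $w\ge0$, the *spread* $\Gamma(w)$ is the ratio of the largest to the smallest nonzero component of $w$. We put $\Gamma(0)=1$. All constants implied by $O(\cdot)$ are absolute.

## 3. Convex Bodies and Finite Sets.

Let $S$ be a bounded convex set with nonempty interior in a Euclidean space of dimension $k\ge1$. Let $g$ and $V$ be the mean and covariance of the uniform distribution on $S$. We use four classical facts.

(a) A half-space with $g$ on its boundary contains at least $1/e$ of the volume of $S$ [15].

(b) Every $w\in S$ satisfies $(w-g)'V^{-1}(w-g)\le(k+1)^2$ [16].

(c) A linear function of a uniform point of $S$, with standard deviation $\sigma>0$, has density at most $1/\sigma$ [17].

(d) If an affine function is nonnegative on $S$, its value at $g$ is at least $1/(k+1)$ of its supremum on $S$ [18].

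We also need a center for a finite set of nonnegative vectors.

**Lemma 1.** Let $Y$ be a nonempty finite set of nonzero vectors $y\ge0$ in $\mathbb R^m$. There are a nonempty set $J$ and numbers $d_i>0$, $i\in J$, with the following property. For every $j\in J$, at least $|Y|/m$ members of $Y$ satisfy
$$y\in\mathbb R^J,\qquad \frac{y_j}{d_j}=\max_{i\in J}\frac{y_i}{d_i}. \tag{3.1}$$

*Proof.* Let $N(I)$ be the number of members of $Y$ in $\mathbb R^I$. Choose a nonempty $J$ that maximizes $\lambda=N(J)/|J|$. Then $\lambda\ge|Y|/m$, and $N(I)\le\lambda|I|$ for all $I\subseteq J$. For $\rho\in\mathbb R^J$ put
$$\Psi(\rho)=\lambda\sum_{i\in J}\rho_i+\sum_{y\in Y\cap\mathbb R^J}\ \max_{i:\,y_i>0}(\log y_i-\rho_i).$$

We show that $\Psi$ is bounded below. Adding a constant to all the $\rho_i$ does not change $\Psi$, so we may assume $\min_{i\in J}\rho_i=0$. Let $I_t=\{i\in J:\rho_i>t\}$. Up to a term bounded independently of $\rho$, the value $\Psi(\rho)$ equals
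$$\lambda\sum_{i\in J}\rho_i-\sum_{y\in Y\cap\mathbb R^J}\ \min_{i:\,y_i>0}\rho_i=\int_0^\infty\big(\lambda|I_t|-N(I_t)\big)\,dt\ \ge\ 0 .$$

Being convex, piecewise linear and bounded below, $\Psi$ has a minimizer $\rho$. Put $d_i=2^{\rho_i}$, and let $n_j$ count the members of $Y$ that satisfy (3.1). Lowering $\rho_j$ by a small $t>0$ changes $\Psi$ by $t(n_j-\lambda)$. Hence $n_j\ge\lambda$. ∎

## 4. A Class of Convex Programs and Its Dual.

Let $\phi:\mathbb R^n\to\mathbb R$ be convex and differentiable, with bounded level sets. The last condition holds under the hypothesis of [1] that the gradient takes every value, since then $\phi(x)\ge\pm x_i-\text{const}$ for each $i$.

Let $A$ be an $m\times n$ matrix, $m\ge1$. Problem I is
$$\text{Minimize }\ \phi(x)\quad\text{subject to}\quad w(x)=Ax-b\ge0 . \tag{4.1}$$
Sign constraints on $x$ are counted among the rows of $A$. The feasible set $P$ is assumed nonempty, and $\phi^*$ denotes the minimum.

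Dorn's dual, Problem II, is
$$\text{Maximize }\ \phi(u)-u'\nabla\phi(u)+b'v\quad\text{subject to}\quad A'v=\nabla\phi(u),\quad v\ge0 . \tag{4.2}$$
A point $x\in P$ solves Problem I if and only if some $v$ satisfies
$$A'v=\nabla\phi(x),\qquad v\ge0,\qquad v'w(x)=0 . \tag{4.3}$$
In that case $(x,v)$ solves Problem II, with the same objective value [1]. Given $\nabla\phi(x)$, testing (4.3) is a linear program.

The data $A$ and $b$ are known. The function $\phi$ is available only through the following operation.

**Call.** Given a nonempty affine subspace $M\subseteq\mathbb R^n$, receive a minimizer $x$ of $\phi$ on $M$, together with $\phi(x)$ and $\nabla\phi(x)$.

A call thus solves a program of Type IV in the table of [1]. When $M$ is a point, it is a gradient evaluation. All other computation is exact and is not counted.

## 5. Cuts from Equality-Constrained Programs.

The method keeps two objects. The *record* $\bar\phi$ is the value of the best feasible point found, and is initially $+\infty$. The second object is a convex cone
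$$Z=\{w\in\mathbb R^m:\ v_1'w<0,\ \dots,\ v_t'w<0\},$$
initially $\mathbb R^m$. They will always satisfy
$$z\in\mathbb R^n,\quad \phi(z)<\bar\phi\quad\Longrightarrow\quad w(z)\in Z . \tag{5.1}$$

A linear subspace $W\subseteq\mathbb R^m$ is *admissible* if every vector of $W\cap Z$ is nonnegative.

**Lemma 2.** Let $W$ be admissible. With at most one call we can find a vector $v$ orthogonal to $W$, and update the record, so that (5.1) remains true when the inequality $v'w<0$ is added to $Z$.

*Proof.* Let $M=\{x:w(x)\in W\}$. If $M$ is empty, linear algebra gives $v\perp W$ with $A'v=0$ and $b'v>0$. Then $v'w(z)<0$ for every $z$.

Otherwise let $x$ minimize $\phi$ on $M$. The gradient $\nabla\phi(x)$ is orthogonal to all $h$ with $Ah\in W$. Hence $\nabla\phi(x)=A'v$ for some $v\perp W$. Since $v'w(x)=0$, convexity gives
$$\phi(z)-\phi(x)\ \ge\ v'A(z-x)=v'w(z)\qquad\text{for all } z. \tag{5.2}$$
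If $\phi(x)<\bar\phi$, then $w(x)\in W\cap Z$ by (5.1). So $x$ is feasible, and we make it the record. In either case we now have $\bar\phi\le\phi(x)$, and (5.2) shows that $\phi(z)<\bar\phi$ implies $v'w(z)<0$. ∎

The method begins by applying Lemma 2 to $W=\{0\}$. From then on
$$0\notin Z. \tag{5.3}$$

The next lemma shows that, in any chosen scaling, a few calls rule out one slack as the largest.

**Lemma 3.** Let $J$ have $r\ge1$ elements, and let $d_i>0$ for $i\in J$. After $O(r\log2r)$ applications of Lemma 2, there is a known $j\in J$ such that
$$\frac{w_j}{d_j}\le\frac12\max_{i\in J}\frac{w_i}{d_i}\qquad\text{for all } w\in Z\cap\mathbb R^J \text{ with } w\ge0 . \tag{5.4}$$

*Proof.* Admissibility is unaffected by positive scaling of the coordinates, so we take $d_i=1$. Put
$$H=\Big\{w\in\mathbb R^J:\sum w_i=1\Big\},\qquad Q=\{w\in Z\cap H:\ w\ge0\}.$$
We stop as soon as some $j\in J$ satisfies $w_j\le1/(2r)$ throughout $Q$. This includes the case of empty $Q$. Every point of $Q$ has a component at least $1/r$, so the stopping condition implies (5.4).

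If $r=1$ and $Q$ is nonempty, then $\mathbb R^J$ is admissible by (5.3), and one cut empties $Q$. So let $r\ge2$, and suppose that we have not stopped.

Let $H_0$ be the linear subspace parallel to $H$, let $B$ be its unit ball, and set
$$\delta=\frac1{100r^3},\qquad S=Q+\delta B .$$
The set $S$ has dimension $r-1$. Let $g$ and $V$ be as in Section 3. Since $g\in S$, there is $c\in Q$ with $\|c-g\|\le\delta$.

For each $j\in J$, the function $w_j+\delta$ is nonnegative on $S$, and its supremum exceeds $1/(2r)$. By (d),
$$c_j\ \ge\ \frac1{2r^2}-2\delta\ \ge\ \frac{0.48}{r^2}. \tag{5.5}$$
Let $E\subseteq H_0$ be spanned by the eigenvectors of $V$ with eigenvalues at most $(20\delta)^2$. Put
$$W=\mathbb Rc+E .$$

We first show that $W$ is admissible. Suppose that $h\in E$ and $c+h\in Q$. Applying (b) to $c$ and to $c+h$ gives $h'V^{-1}h\le(2r)^2$. Therefore
$$\|h\|\le40r\delta=\frac{0.4}{r^2}.$$
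By (5.5), all components of $c+h$ in $J$ are positive.

Now suppose that some $w\in W\cap Z$ has a negative component. The segment from $c$ to $w$ lies in $W\cap Z$. It contains a nonnegative vector with a zero component in $J$, and this vector is nonzero by (5.3). Dividing it by the sum of its components gives a point of $Q$ in $W\cap H=c+E$ with a zero component in $J$. This contradicts the preceding paragraph. So $W$ is admissible.

Apply Lemma 2 to $W$. On $H$ the new inequality reads $a'(w-c)<0$, where $a\in H_0$ is orthogonal to $E$. If $a=0$, then $Q$ becomes empty. Otherwise normalize $\|a\|=1$, so that $a'Va>(20\delta)^2$. The new set $Q+\delta B$ lies in
$$S\cap\{w:\ a'(w-g)\le2\delta\}.$$
By (a) and (c), its volume is at most
$$\Big(1-\frac1e+\frac{2\delta}{20\delta}\Big)\operatorname{vol}S\ <\ \frac34\operatorname{vol}S .$$

The initial volume is at most that of $(1+\delta)B$. While $Q$ is nonempty, the volume is at least that of $\delta B$. Hence we stop after $O\big(r\log(1+1/\delta)\big)=O(r\log2r)$ steps. ∎

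## 6. A Reduction Theorem for Convex Programs.

**Theorem.** Let $\phi$ be convex and differentiable with bounded level sets, and let $P$ be nonempty.

(i) There is a deterministic method which, for every $z\in P$, holds a feasible point of value at most $\phi(z)$ after at most
$$O\big(m^3\log(2m)\,\Lambda(\Gamma(w(z)))\big) \tag{6.1}$$
calls. The method is given neither $z$ nor its spread. In particular, it stops with exact solutions of Problems I and II within the bound (6.1) for any optimal $z$.

(ii) Let $0<\varepsilon<1$, and let $R\subseteq P$ be a known compact convex set that contains an optimal solution. If $P$ is bounded, we may take $R=P$. Then
$$O\big(m^3\log(2m)\,\Lambda(m/\varepsilon)\big)$$
calls suffice, deterministically, to find $x\in P$ with
$$\phi(x)-\phi^*\le\varepsilon\Big(\max_R\phi-\phi^*\Big). \tag{6.2}$$

(iii) Suppose that, for known $0<\alpha\le\beta$ and all $x,z$,
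$$\frac\alpha2\|z-x\|^2\le\phi(z)-\phi(x)-(z-x)'\nabla\phi(x)\le\frac\beta2\|z-x\|^2 . \tag{6.3}$$
Put $\kappa=\beta/\alpha$. Then a randomized method finds exact solutions of Problems I and II with an expected number of calls at most
$$O\big(m^4\log(2m)\,\Lambda(m\kappa)\big).$$
This bound is independent of $n$, $A$ and $b$.

*Proof.* (i) For an integer $k\ge1$ we define *stage $k$*. Start with the list $Y$ of all nonzero vectors with components in
$$\{0,1,2,4,\dots,2^k\}.$$
While $Y$ is nonempty, perform the following round.

1. Obtain $J$ and $d$ from Lemma 1.
2. Obtain $j$ from Lemma 3.
3. Delete from $Y$ every vector that satisfies (3.1) for this $j$.

Each round deletes at least the fraction $1/m$ of the list, which initially has fewer than $(k+2)^m$ members. So there are $O(m^2\log(k+2))$ rounds, and the stage uses
$$O\big(m^3\log(2m)\log(k+2)\big) \tag{6.4}$$
calls.

We claim that after the stage
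$$\bar\phi\le\phi(z)\qquad\text{for every } z\in P\text{ with }\Gamma(w(z))\le2^k . \tag{6.5}$$
Suppose that this fails for some $z$. By (5.1), the vector $w(z)$ lies in the final cone $Z$, and hence in all the earlier ones. It is nonzero by (5.3).

Let $w$ be the multiple of $w(z)$ whose smallest nonzero component is 1. Round each nonzero component of $w$ down to a power of 2, obtaining a vector $y$. This vector was on the initial list, so some round deleted it. In that round $w\in\mathbb R^J$, and for every $i$ with $w_i>0$,
$$\frac{w_j}{d_j}\ \ge\ \frac{y_j}{d_j}\ \ge\ \frac{y_i}{d_i}\ >\ \frac{w_i}{2d_i}.$$
This contradicts (5.4), and (6.5) follows.

Now run the stages $k=2,4,16,256,\dots$, squaring $k$ each time. The bounds (6.4) grow geometrically. Their sum, up to the first $k\ge\log\Gamma(w(z))$, is within (6.1). Test (4.3) whenever the record changes. The test succeeds as soon as the record is optimal, and it then supplies the dual solution.

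(ii) Scale the rows of (4.1) so that each $\max_Rw_i$ is 0 or 1. Choose a maximizer of each $w_i$ over $R$, and let $x^0$ be the average of these $m$ points. Let $x^*\in R$ be optimal, and put
$$z=(1-\varepsilon)x^*+\varepsilon x^0 .$$
All nonzero slacks of $z$ lie between $\varepsilon/m$ and 1. By convexity, $z$ satisfies (6.2). Apply Lemma 2 to $\{0\}$, and then run the single stage $k=\lceil\log(m/\varepsilon)\rceil$. The assertion follows from (6.4) and (6.5).

(iii) Dividing $\phi$ by $\alpha$, we may take $\alpha=1$ and $\beta=\kappa$. Then $\nabla\phi$ is strongly monotone with constant 1 and Lipschitz with constant $\kappa$. Let $x^*$ be the unique solution, and let $a_i'$ be the rows of $A$. For $I\subseteq\{1,\dots,m\}$, define the known closed polyhedron
$$C_I=\Big\{(x,g):\ x\in P,\quad w_i(x)=0\ \ (i\in I),\quad g=\sum_{i\in I}v_ia_i\ \text{ for some } v\ge0\Big\}.$$
Measure pairs $(x,g)$ by $\|x\|+\|g\|$. Let $D_I$ be the unknown distance from $(x^*,\nabla\phi(x^*))$ to $C_I$. By (4.3), some $D_I$ is zero.

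Keep a list of sets $I$, initially all those with $C_I$ nonempty. In each round choose $I$ uniformly from the list, and write $D=D_I$. We show that the round either finishes or removes every $I'$ with $D_{I'}\ge D$.

*A first estimate.* Let $u$ minimize $\phi$ subject to $w_i=0$ for $i\in I$. Let $(x,g)$ be a point of $C_I$ at distance $D$ from $(x^*,\nabla\phi(x^*))$. Both $g$ and $\nabla\phi(u)$ are orthogonal to $x-u$. Hence
$$\|x-u\|^2\le(x-u)'\big(\nabla\phi(x)-\nabla\phi(u)\big)=(x-u)'\big(\nabla\phi(x)-g\big)\le\kappa D\,\|x-u\| .$$
It follows that $\|u-x^*\|\le2\kappa D$. If $u$ is feasible and passes the test (4.3), we stop. This happens whenever $D=0$, so assume $D>0$.

Let $y$ minimize $(x-u)'\nabla\phi(u)+\frac\kappa2\|x-u\|^2$ over $x\in P$. Comparing $y$ with $x^*$ and using (6.3), we get
$$\phi(y)-\phi^*\le\frac\kappa2\|u-x^*\|^2\le2\kappa^3D^2 . \tag{6.6}$$

*A computable error bound.* For any $y\in P$ put
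$$q_y(x)=(x-y)'\nabla\phi(y)+\tfrac12\|x-y\|^2,\qquad G(y)=-\min_Pq_y ,$$
and let $\bar x$ be the minimizer. By (6.3),
$$q_y(x^*)\le\phi^*-\phi(y),\qquad \phi\big(y+(\bar x-y)/\kappa\big)\le\phi(y)+q_y(\bar x)/\kappa .$$
Together with strong convexity, these inequalities give
$$\tfrac12\|y-x^*\|^2\le\phi(y)-\phi^*\le G(y)\le\kappa\big(\phi(y)-\phi^*\big). \tag{6.7}$$

*Refinement.* For the point $y$ of (6.6), let $R=\{x\in P:q_y(x)\le0\}$. This compact convex set contains $x^*$ and $y$. Each of its points satisfies $\|x-\bar x\|^2\le2G(y)$, and therefore $\|x-y\|^2\le8G(y)$. By (6.3), (6.6) and (6.7),
$$\max_R\phi-\phi^*\le\phi(y)-\phi^*+4\kappa G(y)\le10\kappa^5D^2 .$$

Apply part (ii) with $\varepsilon=1/(400\kappa^8)$, obtaining a point $\tilde y$. Compute
$$\rho=2\kappa\sqrt{2G(\tilde y)} .$$
By (6.7) and the Lipschitz bound, the pair $(\tilde y,\nabla\phi(\tilde y))$ is within $\rho$ of $(x^*,\nabla\phi(x^*))$. Moreover,
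$$\rho^2\le8\kappa^3\cdot10\,\varepsilon\kappa^5D^2=\frac{D^2}5 ,$$
so that $\rho<D/2$.

Remove every $I'$ for which $C_{I'}$ is farther than $\rho$ from $(\tilde y,\nabla\phi(\tilde y))$. This removes all sets with $D_{I'}\ge D$, and none with $D_{I'}=0$.

*The number of rounds.* The numbers $D_I$ are fixed in advance. If the list has $N$ members, the number that survive a round is stochastically at most a uniform variable on $\{0,\dots,N-1\}$. By induction, the expected number of rounds is at most
$$1+\frac12+\dots+\frac1N\le m+1 .$$
Each round uses three calls, at $u$, $y$ and $\tilde y$, and one application of (ii). ∎

## 7. Remarks.

Suppose that the nonzero slacks of some optimal solution lie between $2^{-2^s}$ and $2^{2^s}$, where $s\ge1$. Then part (i) solves Problem I exactly with $O(m^3s\log2m)$ calls. Nothing is required of the multipliers, and zero slacks cost nothing extra. On a polytope, part (ii) says that a further $O(m^3\log2m)$ calls square the guaranteed relative error.

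Condition (6.3) is a uniform version of Dorn's assumption that the gradient has a differentiable inverse. Under it, the size and conditioning of the constraint data have no effect on the bound for the number of calls.

The theorem has three limitations.

- The lists in Section 6 are exponentially long. No polynomial bound on total running time is asserted.
- The calls use general affine subspaces and real-valued answers. The theorem therefore gives no new bound for methods that only visit faces, or for unique sink orientations.
- For a general $\phi$, the exact bound retains the factor $\Lambda(\Gamma)$. We have not determined whether a polynomial in $m$ alone suffices.

## 8. Example.

Linearity of the constraints is essential in part (ii). Consider the plane region
$$\mathcal D=\{(t,h):\ t^2\le h\le4\}.$$
We show that every deterministic method needs $\Omega(\log(1/\varepsilon))$ calls, in the worst case, to reach the accuracy (6.2) with $P=R=\mathcal D$.

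Let $\phi(t,h)=\psi(t)+\chi(h)$, where
$$\chi(h)=\begin{cases}h,&h\ge0,\\ h+h^2,&-1\le h\le0,\\ -h-1,&h\le-1.\end{cases}$$
For fixed $t\in[-2,2]$, the least value of $\phi$ in $\mathcal D$ is $F(t)=t^2+\psi(t)$.

An adversary maintains a smooth $\psi$ with $\psi''\ge1$, and an interval $I=[\tau-\ell,\tau+\ell]$ on which $F(t)=2(t-\tau)^2+\text{const}$. Initially $\psi=t^2-4t$, $\tau=1$ and $\ell=1/10$.

Fix a smooth function $\gamma$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Fix $0<\sigma\le1/10$ with $12\sigma\max|(s\gamma(s))''|\le1$. For $i=0,1,2,3$ define
$$\psi_i(t)=\psi(t)-4i\sigma\ell^2\,s\gamma(s),\qquad s=(t-\tau)/\ell .$$
Each $\psi_i$ agrees with $\psi$ outside $I$. It has the required properties on the interval $I_i\subset I$ with center $\tau_i=\tau+i\sigma\ell$ and radius $\ell'=\sigma\ell/10$. The four intervals are disjoint, and on $I_i$
$$-\psi_i'(t)=2\tau_i-2(t-\tau_i)>1.7 . \tag{8.1}$$
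In this section a prime on a function denotes its derivative.

We claim that for any call there is an $i$ such that, with $\psi_i$ in place of $\psi$, the answer has $t\notin I_i$. For a point or a vertical line, this follows from disjointness. For the whole plane, it follows from (8.1).

For a line $h=at+b$, suppose that the answers $t_i$ lie in $I_i$ for all four values of $i$. Put $\eta(t)=a\chi'(at+b)$. Then $\eta(t_i)=-\psi_i'(t_i)$, so $|a|>1.7$. By (8.1),
$$16\ell'\le\eta(t_{i+1})-\eta(t_i)\le24\ell',\qquad t_{i+1}-t_i\ge8\ell' .$$
The function $\eta$ has slope $2a^2$ on one interval and slope zero elsewhere. It increases on both $[t_0,t_1]$ and $[t_2,t_3]$, so that interval contains $[t_1,t_2]$. Hence $2a^2\le3$, a contradiction. This proves the claim.

At each call the adversary adopts such a $\psi_i$ and its interval $I_i$. Later changes occur inside $I_i$ and preserve convexity, so all earlier answers remain correct. The output of the method is treated as one more point call.

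After $k$ calls, the output therefore lies outside an interval of radius $\ell=\frac1{10}(\sigma/10)^{k+1}$ about the minimizer of $F$. Its error is at least $2\ell^2$. On the other hand, $\psi$ is convex and is unchanged outside $[0.9,1.1]$. This gives $\max_{\mathcal D}\phi\le16$ and $\min_{\mathcal D}\phi\ge-5$. So the relative error is at least $2\ell^2/21$, which decreases only geometrically in $k$.

## Bibliography

1. Dorn, W. S., A Duality Theorem for Convex Programs, AEC Report NYO-2878, New York University (1959).
2. Theil, H., van de Panne, C., Quadratic Programming as an Extension of Classical Quadratic Maximization, Management Science 7 (1960).
3. Gärtner, B., A Subexponential Algorithm for Abstract Optimization Problems, SIAM J. Comput. 24 (1995).
4. Gärtner, B., Schurr, I., Linear Programming and Unique Sink Orientations, Proc. SODA (2006).
5. Szabó, T., Welzl, E., Unique Sink Orientations of Cubes, Proc. FOCS (2001).
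6. Nemirovsky, A. S., Yudin, D. B., Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
7. Végh, L. A., A Strongly Polynomial Algorithm for a Class of Minimum-Cost Flow Problems with Separable Convex Objectives, SIAM J. Comput. 45 (2016).
8. Cui, B., Li, H., Miao, X., Extending Tardos's Theorem to Separable Convex Quadratic Programming, arXiv:2610.07465 (2026).
9. Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations, arXiv:2612.15390 (2026).
10. Chen, X., Li, Y., Yannakakis, M., Computing a Fixed Point of Contraction Maps in Polynomial Queries, Proc. STOC (2024).
11. Chubanov, S., A Polynomial Projection Algorithm for Linear Feasibility Problems, Math. Programming 153 (2015).
12. Lobel, I., Paes Leme, R., Vladu, A., Multidimensional Binary Search for Contextual Decision-Making, Operations Research 66 (2018).
13. Liu, A., Paes Leme, R., Schneider, J., Optimal Contextual Pricing and Extensions, Proc. SODA (2021).
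14. Matoušek, J., Sharir, M., Welzl, E., A Subexponential Bound for Linear Programming, Algorithmica 16 (1996).
15. Grünbaum, B., Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes, Pacific J. Math. 10 (1960).
16. Kannan, R., Lovász, L., Simonovits, M., Isoperimetric Problems for Convex Bodies and a Localization Lemma, Discrete Comput. Geom. 13 (1995).
17. Lovász, L., Vempala, S., The Geometry of Logconcave Functions and Sampling Algorithms, Random Structures and Algorithms 30 (2007).
18. Bonnesen, T., Fenchel, W., Theorie der konvexen Körper, Springer (1934).
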